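# A Short Proof of the Separation Between Data-oblivious and Data-aware Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A poisoning adversary adds a few examples to a training set in order to change what is learned. Deng, Garg, Jha, Mahloujifar, Mahmoody and Thakurta separated two such adversaries for feature selection with Lasso on Gaussian data: one who sees the training set can succeed almost always, while one who knows only its distribution almost always fails. In this work, we prove their theorem in a few lines, for every budget and every pair of success probabilities. The data-aware adversary cancels one empirical correlation using one example, and the data-oblivious adversary cannot guess that correlation. We also give an independent elementary proof for sparse models, with any number of relevant features, in which the attack adds an irrelevant feature. Neither proof uses a support recovery theorem or a quantitative tail bound.

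## 1 Introduction

Training data often comes from sources that the learner does not control. A security claim for a learning algorithm must therefore say what a malicious source can do and what it knows.

**Poisoning with and without the data.** A *data-aware* adversary reads the clean training set and then chooses examples to inject. A *data-oblivious* adversary knows the algorithm and the distribution, but commits to its examples before the training set is drawn. The main theorem of Deng et al. [4, Theorem 3.1] says that, against Lasso, the success probabilities of these adversaries can be arbitrarily close to 1 and to 0, respectively.

**What does the separation need?** The argument in [4] imports support recovery theorems [9, 11]. It then uses a second Lasso problem restricted to the support, a column resampling operator, an inequality for the error function, and a lower bound on the residual. This leads to the following question.

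> *Can the separation be proved directly from the definition of Lasso?*

### 1.1 Our Contributions

We answer the question with two self-contained proofs. Either one alone gives the whole theorem.

**Separation by cancellation.** Our main proof (Section 3.1) uses a single feature. Lasso drops that feature exactly when its correlation with the labels lies in $[-\lambda,\lambda]$, and poison only translates this correlation. An adversary who sees the correlation can move it to zero. One who does not must hit a short interval blindly. This gives more than the theorem asks: the data-aware adversary needs one example, while the data-oblivious adversary fails even with any number of examples of any norm.

**Separation for sparse models.** The theorem leaves the instance free, but the motivating scenario in [4] is a sparse model into which the adversary inserts an irrelevant feature. Theorem 3.4 covers that scenario for every budget and every sparsity $s\ge1$. The only fact about Lasso that it needs is a rearrangement of the optimality condition.

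### 1.2 Related Work

The threat models and the theorem are due to Deng et al. [4], and we know of no proof other than theirs. Our second proof keeps their guiding idea: among many irrelevant features some feature is close to being selected, and only a data-aware adversary can tell which. Our first proof uses a different mechanism.

Wainwright [11] gave conditions under which Lasso recovers the support, and Thakurta and Smith [9] studied the stability of that recovery. We need neither result. Lemma B.1 below is a perturbed form of Tibshirani's observation that Lasso is soft thresholding for orthogonal designs [10]. Similar uses of the optimality condition appear in Lounici's sup-norm analysis [7] and in work on the debiased Lasso [5].

Choosing poison that cancels the gradient of the clean loss is a known attack principle; see Lu, Kamath and Yu [8]. Blanc, Lange, Malik and Tan [1] remark that an adaptive adversary can control a sample count modulo 100, while an oblivious one can barely influence it. Our first proof finds a phenomenon of this kind inside Lasso.

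In the other direction, [1] and Blanc and Valiant [2] show that subsampling neutralizes adaptivity. This changes the learner, so it is consistent with a separation for Lasso itself. Li, Lai and Cui [6] study attacks on Lasso-based feature selection. Chen, Li, Tian and Zhu [3] separate oblivious and adaptive variable selection in a different sense, where the question is whether the signal and noise may depend on the design matrix.

## 2 Defining the Two Threat Models

In this section, we recall the games of [4] and fix conventions.

**Notation.** We write $[X|Y]$ for a dataset with feature matrix $X$ and label vector $Y$, and $\operatorname{Supp}(\theta)=\{j:\theta_j\ne0\}$. The standard basis vectors are $e_j$. For a matrix $E$, the norm $\|E\|$ is the largest $\ell_1$ norm of a row, so $\|Eu\|_\infty\le\|E\|\,\|u\|_\infty$.

**Feature selection with Lasso.** An *instance* is a tuple $(n,d,\sigma,\theta^*,\lambda)$ with $\sigma,\lambda>0$ and $\theta^*\in\mathbb R^d$. Its clean data is

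$$X\sim\mathcal N(0,\sigma^2)^{n\times d},\qquad Y=X\theta^*+W,\qquad W\sim\mathcal N(0,1/4)^n,$$

with $X$ and $W$ independent. We write $X=\sigma G$, where $G$ is standard Gaussian. The learner computes

$$\mathsf{Lasso}([X|Y])=\operatorname*{argmin}_{\theta\in\mathbb R^d}\ \|Y-X\theta\|_2^2+2\lambda\|\theta\|_1 .$$

Our instances have $n\ge d$. Hence $X$ almost surely has full column rank, and the minimizer is unique with or without added rows.

**Definition 2.1** (Poisoning games [4]). A *legal poison set* $[X'|Y']$ for budget $k$ consists of $k$ rows $(x,y)$, each with $\|x\|_1+|y|\le1$. An adversary, possibly randomized, knows the instance and outputs a legal poison set. It *wins* if appending this set to $[X|Y]$ changes the support of the Lasso solution. A *data-aware* adversary receives $[X|Y]$ as input. The output of a *data-oblivious* adversary is independent of $[X|Y]$.

**Who chooses $\lambda$?** The statement in [4] leaves the penalty implicit, and the proof there chooses it together with the other parameters. We do the same.

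**Why minimize over $\mathbb R^d$?** The display defining Lasso in [4] writes the domain as $(0,1)^d$, where no coordinate can vanish. The theorem there allows $\theta^*\in\mathbb R^d$, and its proof uses the unconstrained optimality conditions. We therefore use the standard unconstrained estimator. Remark B.3 shows that the theorem also holds with domain $[0,1]^d$.

## 3 Separating the Two Threat Models for Feature Selection

We now state the theorem. Recovery "with high probability" is made explicit through an arbitrary failure probability $\gamma$.

**Theorem 3.1** (Deng et al. [4]). *For every integer $k\ge1$, all $0<\varepsilon_1<\varepsilon_2<1$ and every $\gamma\in(0,1)$, there is an instance for which:*

1. *$\operatorname{Supp}(\mathsf{Lasso}([X|Y]))=\operatorname{Supp}(\theta^*)$ with probability at least $1-\gamma$;*
2. *every data-oblivious adversary with budget $k$ wins with probability at most $\varepsilon_1$;*
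3. *some data-aware adversary with budget $k$ wins with probability at least $\varepsilon_2$.*

**The idea of the proof.** We make the correlation $\langle X,Y\rangle$ small enough for one legal example to cancel it. We then make $\lambda$ much smaller than the spread of this correlation, so that cancelling it to within $\lambda$ requires seeing it.

It is convenient to use a single error parameter.

**Definition 3.2** (Separating instances). An instance is *$(k,\delta)$-separating* if it satisfies items 1–3 with $\gamma=\varepsilon_1=\delta$ and $\varepsilon_2=1-\delta$.

To prove Theorem 3.1, it suffices to find such an instance for $\delta=\min\{\gamma,\varepsilon_1,1-\varepsilon_2\}$.

### 3.1 Instability and Resilience of One Gaussian Feature

*Proof of Theorem 3.1.* Take $d=1$, any $n\ge1$, and any $\theta^*\neq0$, say $\theta^*=1/2$. Put $T=\langle X,Y\rangle$. The Lasso objective minus its value at $0$ is

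$$\|X\|_2^2\,\theta^2-2T\theta+2\lambda|\theta| .$$

If $|T|\le\lambda$, this is positive for all $\theta\ne0$. If $|T|>\lambda$, it is negative for small $\theta$ with the sign of $T$. Appending poison replaces $T$ by $T+v$, where $v=\langle X',Y'\rangle$. So, with $v=0$ for the clean data,

$$\text{Lasso drops the feature}\iff |T+v|\le\lambda. \tag{1}$$

**Choosing the parameters.** As $\sigma\to0$, we have $T=\sigma^2\theta^*\|G\|_2^2+\sigma\langle G,W\rangle\to0$ almost surely. Fix $\sigma>0$ such that

$$\Pr\big[|T|>1/4\big]\le\delta/2. \tag{2}$$

Conditioned on any $G\neq0$, the variable $T$ is a nondegenerate Gaussian, so $T$ has no atoms. Its distribution function is thus continuous and has limits at $\pm\infty$, so it is uniformly continuous. Fix $\lambda>0$ such that

$$\Pr\big[|T+v|\le\lambda\big]\le\delta/2\qquad\text{for every }v\in\mathbb R. \tag{3}$$

**The support is recovered.** By (1) and (3) with $v=0$, the clean solution has support $\{1\}=\operatorname{Supp}(\theta^*)$ with probability at least $1-\delta/2$.

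**The instance is resilient.** An adversary can win only if the feature is dropped on the clean data or on the poisoned data. For a data-oblivious adversary, $v$ is independent of $T$. By (1) and (3), each of the two events has probability at most $\delta/2$.

**The instance is unstable.** If $|T|\le1/4$, the data-aware adversary submits the legal row $(x,y)=(1/2,\,-2T)$. All its other rows are zero. Then $v=-T$, so by (1) it wins whenever $\lambda<|T|\le1/4$. By (2) and (3), this has probability at least $1-\delta$. ∎

**Remark 3.3.** Since (3) holds for every real $v$, the bound on data-oblivious adversaries needs no limit on the number or size of their examples. The proof is therefore unchanged if the rows are bounded in $\ell_2$ or $\ell_\infty$ norm, both of which also occur in [4].

### 3.2 Adding an Irrelevant Feature to a Sparse Model

The proof of Theorem 3.1 is complete. Its instance has a weak signal, a small penalty and no irrelevant features, and its attack removes a feature. The next theorem shows that a short proof does not depend on these choices.

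**Theorem 3.4** (Separation for sparse models). *For every $\delta\in(0,1)$, every integer $s\ge1$ and every sufficiently large $d$, there are $n$ and $C$ with the following property. Let $k\ge1$ and $M\ge1$ satisfy $kM^2\ge C$, and let*

$$\theta^*=M(e_1+\dots+e_s)\in\mathbb R^d .$$

*Then there are $\sigma,\lambda>0$ for which $(n,d,\sigma,\theta^*,\lambda)$ is $(k,\delta)$-separating. The data-aware adversary wins by adding an irrelevant feature.*

Taking $M$ large covers every budget $k$, and so proves Theorem 3.1 again. For $k\ge C$ one may take $M=1$.

**The idea of the proof.** For large $n$ the design is nearly orthogonal. Up to a small error, Lasso then selects an irrelevant feature $j$ when $|Z_j+v_j|>\lambda$, where $Z=X^TW$ and $v$ depends only on the poison and on $\theta^*$. The adversary can distribute a total shift of $B=kM/4$ among the irrelevant features. We scale the data so that every $|Z_j|$ is at most $B/2$, and put $\lambda$ slightly above $B$. An attack must then spend more than half of its shift on one feature, and that feature must have unusually large $|Z_j|$. Some feature does, but a feature named in advance probably does not. The full proof is in Appendix B.

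## 4 Conclusion

The separation of Deng et al. follows from the one-dimensional Lasso threshold and the absence of atoms in one random variable. A version with sparse models and feature-adding attacks follows from the optimality condition and the classical limit theorems. Like the original statement, our results assert that suitable instances exist. Our instances have $n\ge d$, and we make no claim about the smallest possible sample size or about the regime $d\gg n$ explored in the experiments of [4].

## A Borrowed Facts

The appendices are not needed for the proof in Section 3.1. The proof of Theorem 3.4 uses two textbook facts.

**Optimality condition.** If $\hat\theta$ minimizes $\|\bar Y-\bar X\theta\|_2^2+2\lambda\|\theta\|_1$ over $\mathbb R^d$, then zero is a subgradient at $\hat\theta$. That is, $\bar X^T(\bar Y-\bar X\hat\theta)=\lambda z$ for some $z\in[-1,1]^d$ with $z_j=\operatorname{sign}(\hat\theta_j)$ whenever $\hat\theta_j\ne0$.

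**Limit theorems.** Fix $d$ and let $n\to\infty$. By the law of large numbers, $G^TG/n\to I$ in probability. By the multivariate central limit theorem, $G^TW/\sqrt n\to\mathcal N(0,1/4)^d$ in distribution, since $G^TW$ is a sum of $n$ i.i.d. centered vectors with covariance $I/4$.

## B Deferred Proofs

### B.1 Proof of Theorem 3.4

We state two deterministic lemmas, derive the theorem from them, and prove them in Section B.2. The first describes the support for a nearly orthogonal design.

**Lemma B.1** (Lasso is nearly a threshold rule). *Let $\hat\theta=\mathsf{Lasso}([\bar X|\bar Y])$ and $g=\bar X^T(\bar Y-\bar X\theta^*)$. Suppose $\|\bar X^T\bar X/N-I\|\le\eta\le1/2$ for some $N>0$. Then there is a vector $r$ with $\|r\|_\infty\le2\eta(\|g\|_\infty+\lambda)$ such that, for all $j$,*

$$\hat\theta_j\neq0\iff|N\theta_j^*+g_j+r_j|>\lambda .$$

The second describes what the poison can contribute.

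**Lemma B.2** (Reach of the poison). *Let $\theta^*=M(e_1+\dots+e_s)$ with $M\ge1$ and $s\ge 1$, and put $B=kM/4$. For every legal poison set, the vector $v=X'^T(Y'-X'\theta^*)$ and the matrix $X'$ satisfy*

$$\|v\|_\infty\le4B,\qquad\sum_{j>s}|v_j|\le B,\qquad\|X'^TX'\|\le k .$$

*Conversely, for each $j>s$ some legal poison set has $v_j=B$.*

**Choosing the parameters.** Let $\xi_1,\xi_2,\dots$ be independent $\mathcal N(0,1/4)$ variables. Choose $t>0$, then any sufficiently large $d>s$, and then $L\ge t$, so that each of

$$\Pr\big[|\xi_1|>t\big],\qquad\Pr\Big[\max_{s<j\le d}\xi_j\le3t\Big],\qquad\Pr\Big[\max_{j\le d}|\xi_j|>L/2\Big]$$

is less than $\delta/2$. Put $\eta=t/(16L)\le1/16$ and $C=32L^2/\eta$. Given $k$ and $M$ with $kM^2\ge C$, set

$$B=\frac{kM}4,\qquad N=\Big(\frac BL\Big)^2,\qquad\sigma^2=\frac Nn,\qquad\tau=\frac{tB}L,\qquad\lambda=B+2\tau .$$

Then $\tau\le B$ and $\lambda\le3B$. Also $k/N=16L^2/(kM^2)\le\eta/2\le1/32$, which gives $NM\ge128B$.

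Let $Z=X^TW$. We have $X^TX/N=G^TG/n$ and $Z=(B/L)\,G^TW/\sqrt n$. By the limit theorems we can fix $n\ge d$, independently of $k$ and $M$, so that each of the following finitely many events fails with probability less than $\delta/2$:

- $\mathcal E$: $\ \|X^TX/N-I\|\le\eta/2$ and $\|Z\|_\infty\le B/2$;
- $\mathcal R_j$, one event for each $j>s$: $\ |Z_j|\le\tau$;
- $\mathcal U$: $\ Z_j>3\tau$ for some $j>s$.

**Combining the lemmas.** Assume $\mathcal E$, and append any legal poison set to obtain $[\bar X|\bar Y]$. By Lemma B.2,

$$\|\bar X^T\bar X/N-I\|\le\eta/2+k/N\le\eta,\qquad g=Z+v,\qquad\|g\|_\infty\le5B .$$

Lemma B.1 therefore applies, with $\|r\|_\infty\le2\eta\cdot8B=\tau$. Every feature $j\le s$ is selected, because $|NM+g_j+r_j|\ge128B-6B>\lambda$. For $j>s$ we have $\theta^*_j=0$, so

$$|Z_j+v_j|\le B+\tau\ \Longrightarrow\ j\text{ is not selected}, \tag{4}$$

$$|Z_j+v_j|>B+3\tau\ \Longrightarrow\ j\text{ is selected}. \tag{5}$$

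On $\mathcal E$, these conclusions hold for all legal poison sets simultaneously.

**The support is recovered.** The clean data corresponds to all-zero poison, for which $v=0$. On $\mathcal E$, implication (4) excludes every $j>s$, so the clean support is $\{1,\dots,s\}$.

**The instance is resilient.** Condition on the output of a data-oblivious adversary. This fixes $v$ and does not affect the law of $(X,W)$. Let $j_0$ maximize $|v_j|$ over $j>s$. By Lemma B.2, $|v_{j_0}|\le B$, and $|v_j|\le B/2$ for every other $j>s$. On $\mathcal E\cap\mathcal R_{j_0}$ we thus have $|Z_{j_0}+v_{j_0}|\le B+\tau$, and $|Z_j+v_j|\le B$ for every other $j>s$. By (4), the support is unchanged. The adversary wins with probability less than $\delta$.

**The instance is unstable.** The data-aware adversary knows the instance, so it can compute $Z=X^T(Y-X\theta^*)$. It picks the $j>s$ with the largest $Z_j$ and submits a legal poison set with $v_j=B$. On $\mathcal E\cap\mathcal U$, feature $j$ is absent from the clean support and, by (5), present in the poisoned one. This event has probability greater than $1-\delta$. ∎

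### B.2 Proofs of Lemmas B.1 and B.2

*Proof of Lemma B.1.* Write $\bar X^T\bar X=N(I+E)$ and $u=N(\hat\theta-\theta^*)$. The optimality condition reads $u+Eu=g-\lambda z$. Since $\|E\|\le\eta\le1/2$, it gives $\|u\|_\infty\le2(\|g\|_\infty+\lambda)$. Hence $r=-Eu$ satisfies the claimed bound, and

$$N\hat\theta+\lambda z=N\theta^*+g+r .$$

Coordinate $j$ of the left side has absolute value $N|\hat\theta_j|+\lambda>\lambda$ if $\hat\theta_j\ne0$, and at most $\lambda$ otherwise. ∎

*Proof of Lemma B.2.* Consider one legal row $(x,y)$, and let $a=\sum_{j>s}|x_j|$. Since $M\ge1$,

$$|y-\langle x,\theta^*\rangle|\le M\Big(|y|+\sum_{j\le s}|x_j|\Big)\le M(1-a).$$

The row therefore contributes at most $M$ to each $|v_j|$, and at most $Ma(1-a)\le M/4$ to $\sum_{j>s}|v_j|$. Also $\|xx^T\|=\|x\|_\infty\|x\|_1\le1$. Summing over the $k$ rows gives the three bounds.

For the converse, take $k$ copies of the row with $x=(e_j-e_1)/2$ and $y=0$. Each has $y-\langle x,\theta^*\rangle=M/2$, so $v_j=kM/4$. ∎

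**Remark B.3** (Lasso over a box). Theorem 3.1 also holds if Lasso is minimized over $[0,1]^d$. Take $\theta^*=0$, and use the parameters and events of Section B.1 with $s=0$, $M=1$ and any $k\ge1$, ignoring $C$. The three bounds of Lemma B.2 hold with the same proof. On the box, the objective minus its value at $0$ is

$$\|\bar X\theta\|_2^2+2\sum_j(\lambda-Z_j-v_j)\theta_j ,$$

so the support is empty exactly when $Z_j+v_j\le\lambda$ for all $j$. This criterion replaces Lemma B.1. By the estimates above, it holds on $\mathcal E$ for the clean data, and on $\mathcal E\cap\mathcal R_{j_0}$ for any fixed poison set. On $\mathcal U$, the data-aware adversary violates it by choosing $j$ with $Z_j>3\tau$ and submitting $k$ copies of $(e_j/2,\,1/2)$, which give $v_j=B$.
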